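\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hmargin=1.2in,vmargin=1.2in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\wt}{\operatorname{wt}}

\title[A Short Proof of Length Bounds for Singleton-Optimal LRCs]
{A Short Proof of the Length Bounds for Singleton-Optimal Locally Repairable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Liu, Wu, Xing and Yuan bounded the length $n$ of a $q$-ary Singleton-optimal
linear code with dimension $k$, locality $r<k$ and minimum distance $d\ge3$ in
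five parameter regimes, allowing recovery sets to overlap. We give a short,
self-contained proof of their theorem. The proof takes a prescribed number of
independent local parity checks and does not ask them to cover all coordinates.
It uses neither the Main MDS Conjecture nor separate arguments for $d=5,6,7$.
For $d\ge5$ it gives an explicit inequality, which implies their asymptotic bound
with the hypothesis $dr=o(n)$ relaxed to $d+r=o(n)$. The same method gives their
second theorem, on codes with $(r+1)\mid n$ and $d\ge5$, in the range where they
prove it and without disjointness of recovery sets.
\end{abstract}

\maketitle

\section{Introduction}

In a distributed storage system, a lost symbol should be recoverable from a few
others. A linear code has \emph{locality} $r$ if each of its coordinates is a
linear combination of at most $r$ other coordinates. We call an $[n,k,d]$-linear
code over $\F_q$ with this property an $[n,k,d;r]$-locally repairable code.
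Gopalan et al.\ \cite{GHSY} proved that $d\le n-k-\lceil k/r\rceil+2$, and the
code is \emph{Singleton-optimal} when equality holds. As for MDS codes, one asks
how long such a code can be.

Following \cite{LWXY}, we always assume $k>r$ and $d\ge3$. Put
\[
m=\lceil k/r\rceil\ge2,\qquad s=mr-k\in\{0,\dots,r-1\}.
\]
Thus $k\equiv-s\pmod r$, and Singleton-optimality reads
\begin{equation}\label{eq:n}
n=k+m+d-2=m(r+1)+d-2-s.
\end{equation}
For $d\ge5$, define integers $e\ge1$ and $\delta\in\{0,1\}$ by
\begin{equation}\label{eq:e}
\lfloor (d-1)/2\rfloor=2e+\delta .
\end{equation}

\subsection{Known results}
The first length bounds for $d\ge5$ are due to Guruswami, Xing and Yuan
\cite{GXY}. They show that a long code with $(r+1)\mid n$ has disjoint recovery
sets, pass to a code with half the distance, and apply the Hamming bound. They
also sketch an extension to $(r+1)\nmid n$. Refinements for disjoint recovery
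sets appear in \cite{XY,CFXHF}. The main theorem of Liu, Wu, Xing and Yuan needs
neither divisibility nor disjointness.

\begin{theorem}[{\cite[Theorem 1.4]{LWXY}}]\label{thm:old}
A $q$-ary Singleton-optimal $[n,k,d;r]$-locally repairable code satisfies the
following.
\begin{itemize}
\item[(i)] If $d=\lambda n$, then $n\le 2q/\lambda$.
\item[(ii)] If $k$ is constant and $k\not\equiv1\pmod r$, then $n\le q+O(1)$.
\item[(iii)] If $s+2<d<r+2$, then $n<\frac{(d+r)(r-1+(d-2)r)}{r-d+2}$.
\item[(iv)] If $d\ge5$ and $dr=o(n)$, then, with $\varepsilon=(r-s)/r$,
\[
n\le(1+o(1))\,\frac{r+1}{r}\cdot\frac{d-1}{4(q-1)}\,
\min\Bigl\{q^{\frac{r(d-1-\delta-\varepsilon)}{e(r+1)}},\
q^{\frac{d-2-\delta}{e}}\Bigr\}.
\]
\item[(v)] For $d=5,6,7$, the bounds of Table I hold.
\end{itemize}
\end{theorem}

\begin{center}\small
Table I. Conditions for each bound on $n$\\ \smallskip
\renewcommand{\arraystretch}{1.25}
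\begin{tabular}{|c|c|c|c|}\hline
Bound & $d=5$ & $d=6$ & $d=7$\\ \hline\hline
$O(1)$ & $r=1$ & & $r=1$\\ \hline
$O(q)$ & $r=2,3$ & $r=1$; or $r=2$, $s=0$ & $r=2$; or $r=3$, $s=0$\\ \hline
$O(q^2)$ & $r\ge4$, $r=o(n)$ & $r=2$, $s=1$; or $r=3,4$
 & $r=3$, $s\ge1$; or $r=4,5$\\ \hline
$O(r)$ & $r\ge4$, $s\le2$ & $r\ge5$, $s\le3$ & $r\ge6$, $s\le4$\\ \hline
$O\bigl(q^{\frac{4r-2}{r+1}}\bigr)$ & & $r\ge5$, $r=o(n)$ & $r\ge6$, $r=o(n)$\\ \hline
\end{tabular}
\end{center}
\medskip

In the notation of \cite{LWXY}, $e=(d-t)/4$, and $\delta$ is $0$ for
$d\equiv1,2$ and $1$ for $d\equiv3,4\pmod 4$. The formula in (iv) is undefined
for $d\le4$. In that paper, part (ii) and the $O(q)$ row of Table I are proved
under the Main MDS Conjecture.

Three other lines of work are close to ours. Bounds $d\le q$ and $d\le2q$, which
imply (i) and (ii), are known; see \cite{Hao} and \cite[Corollary 5.18]{GJR}.
Khabbazian \cite{Kh} characterized the possible triples $(n,k,r)$ by a multigraph
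condition, from which (iii) can be deduced. Recently Zhou and Cao
\cite[Theorem 7]{ZC} used $m$ recovery sets, not necessarily covering all
coordinates, to prove $\sum_{j\le e}\binom mj(q-1)^j\le q^{d-2}$ for $d\ge5$, as
a case of a result on $(r,\delta)$-locality. Their inequality loses a factor of
about $r$ against (iv) and gives only its second exponent, so it does not imply
(iv) or (v).

\subsection{Our results and comparison}
We derive all of Theorem~\ref{thm:old}, with no conjecture, from three explicit
inequalities.

\begin{theorem}\label{thm:main}
A $q$-ary Singleton-optimal $[n,k,d;r]$-locally repairable code with $k>r$ and
$d\ge3$ satisfies the following.
\begin{itemize}
\item[(a)] We have $d\le2q$. If $k\not\equiv1\pmod r$, then $d\le q$.
\item[(b)] If $d\ge5$ and $h=\bigl\lfloor\frac{(d-2)r+s}{r+1}\bigr\rfloor$, then
\[
k\le r+e+\frac{e}{q-1}\,q^{(h-\delta)/e}.
\]
\item[(c)] If $s+2<d\le r+2$, then $n\le\frac{r(r+d-1)}{r-d+3}$.
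\end{itemize}
\end{theorem}

The proof in \cite{LWXY} starts from local checks that cover every coordinate.
Their number is unknown and has to be estimated asymptotically, and the
parity-check matrix is then reduced in three steps. The distances $5,6,7$ take
thirteen further cases, which use bounds on MDS and almost MDS codes.

We instead prescribe the number $\ell$ of checks and let some coordinates stay
uncovered. One dimension count, Lemma~\ref{lem:key}, controls these coordinates.
The three parts of Theorem~\ref{thm:main} then come from
\[
\ell=m-2\text{ or }m-1,\qquad \ell=\lceil n/(r+1)\rceil,\qquad \ell=m+1 .
\]
The gain is in (b). Whatever the overlaps, at least $k-r$ coordinates remain
available for sphere packing, and the codimension is exactly $h$. So no
structure theorem for recovery sets is needed, and the powers of $q$ in Table I
are read off from $h$.

Several ingredients are not new. The halving of the distance followed by sphere
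packing comes from \cite{GXY}, and discarding shared coordinates from
\cite{GXY,LWXY}. Forms of Lemma~\ref{lem:key} occur in \cite{Hao,Kh}. Part (a)
is the known result cited above, reproved for completeness. Part (c) also follows
from \cite[Theorem 1]{Kh}, and a count similar to ours is used for a special
family in \cite[Proposition 3]{ZC}.

The second theorem of \cite{LWXY} assumes $(r+1)\mid n$, $n=\Omega(dr^2)$ and
disjoint recovery sets. We obtain it, in Corollary~\ref{cor:second}, from a
statement with none of these hypotheses.

\begin{theorem}\label{thm:second}
A $q$-ary Singleton-optimal $[n,k,d;r]$-locally repairable code with $k>r$ and
$d\ge5$ satisfies the following, with absolute implied constants.
\begin{itemize}
\item[(a)] If $\tau\ge1$ is an integer with $s+2\le4\tau+1\le d$, then
$n=O(\tau q^{3-1/\tau})$.
\item[(b)] If $r\le2$ and $s=0$, then $n=O(q)$.
\item[(c)] If $r=2$, then $n=O(q^{3/2})$.
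\end{itemize}
\end{theorem}

\subsection{Organization of the paper}
Section~\ref{sec:pre} contains the dimension count. Section~\ref{sec:main}
proves Theorem~\ref{thm:main} and deduces Theorem~\ref{thm:old}.
Section~\ref{sec:second}, which is not needed for these, proves
Theorem~\ref{thm:second}.

\section{Preliminaries}\label{sec:pre}

A \emph{local check} of a linear code $\mC$ is a word of $\mC^\perp$ of weight at
most $r+1$. It \emph{covers} the coordinates in its support. Locality $r$ means
that every coordinate is covered by some local check.

\begin{lemma}\label{lem:checks}
A code of length $n$ and locality $r$ has $\lceil n/(r+1)\rceil$ linearly
independent local checks.
\end{lemma}
\begin{proof}
A maximal independent family of local checks spans all local checks. Hence it
covers all $n$ coordinates, and each member covers at most $r+1$.
\end{proof}

We work in the following setting.
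\begin{itemize}
\item[$(*)$] $\mC$ is a linear code of dimension $k$, length $n=k+m+d-2$ and
minimum distance at least $d$, and $\bu_1,\dots,\bu_\ell$ are linearly
independent local checks of $\mC$.
\end{itemize}
For a Singleton-optimal code, Lemma~\ref{lem:checks} lets us choose any $\ell$
with $0\le\ell\le\lceil n/(r+1)\rceil$. By \eqref{eq:n}, the upper limit is at
least $m$.

Let $V\supseteq\mC$ be the space of vectors orthogonal to
$\bu_1,\dots,\bu_\ell$, and let $Z$ be the set of coordinates covered by none of
them. Then
\begin{equation}\label{eq:basic}
\dim V/\mC=n-k-\ell=d-2+m-\ell,\qquad |Z|\ge n-\ell(r+1).
\end{equation}
A coordinate covered by exactly one $\bu_i$ is \emph{private} to it. We write
$\F_q^S$ for the space of vectors supported on a set $S$ of coordinates.

\begin{lemma}\label{lem:key}
Assume $(*)$. For every $S\subseteq Z$ we have
$\dim(\mC\cap\F_q^S)\ge|S|-(n-k-\ell)$. If $\ell\ge m$, then $|Z|\le n-k-\ell$.
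\end{lemma}
\begin{proof}
The first claim holds because $\F_q^S\subseteq V$ and $\mC$ has codimension
$n-k-\ell$ in $V$. If the second failed, a set $S\subseteq Z$ of size
$n-k-\ell+1\le d-1$ would support a nonzero codeword.
\end{proof}

\section{Upper bounds for locally repairable codes}\label{sec:main}

\subsection{Upper bound on the distance}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $j=2$ if $s=r-1$, that is, if $k\equiv1\pmod r$, and let $j=1$ otherwise.
Then $jr\ge s+2$. Take $\ell=m-j$. By \eqref{eq:n} and \eqref{eq:basic},
\[
|Z|\ge d-2-s+j(r+1)\ge d+j,\qquad n-k-\ell=d-2+j.
\]
By Lemma~\ref{lem:key}, a set $S\subseteq Z$ of size $d+j$ supports a
two-dimensional subcode. At each coordinate of $S$, one of its $q+1$
one-dimensional subspaces vanishes. Each such subspace vanishes on at most $j$
coordinates of $S$. Hence $d+j\le j(q+1)$, that is, $d\le jq$.
\end{proof}

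\subsection{Upper bound on code length when $d\ge5$}

\begin{lemma}\label{lem:pack}
Assume $(*)$ with $d\ge5$ and $\ell\ge m$, and put $N=k+n-\ell(r+1)$. Then
\[
N\le e+\frac{e}{q-1}\,q^{(n-k-\ell-\delta)/e}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:key}, the checks cover at least $k+\ell$ coordinates. Their
total weight is at most $\ell(r+1)$, so at most $\ell r-k$ coordinates are
covered more than once. Discard these, and reserve one private coordinate of
each check that has any. The set $X$ of remaining coordinates satisfies
\[
|X|\ge n-(\ell r-k)-\ell=N .
\]
A vector $\bx\in\F_q^X$ violates at most $\wt(\bx)$ checks. Each violated check
has a reserved coordinate, and setting that coordinate suitably satisfies this
check without affecting the others. This gives a linear injection
$\F_q^X\to V$ that at most doubles weights.

We may assume $N\ge e+\delta$, as otherwise $N\le e$. Consider the vectors of
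$\F_q^X$ that are arbitrary on $\delta$ fixed coordinates and have exactly $e$
nonzero entries elsewhere. Two of them differ in at most $2e+\delta$ places.
Their images therefore differ in at most $4e+2\delta<d$ places, and lie in
different cosets of $\mC$ in $V$. Thus
\[
q^{n-k-\ell}\ge q^\delta\binom{N-\delta}{e}(q-1)^e
\ge q^\delta\left(\frac{(N-\delta)(q-1)}{e}\right)^e .
\]
Take $e$-th roots and use $\delta\le e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply Lemma~\ref{lem:pack} with $\ell=\lceil n/(r+1)\rceil$. Then $N\ge k-r$, and
\eqref{eq:n} gives $n-k-\ell=\bigl\lfloor\frac{rn}{r+1}-k\bigr\rfloor=h$.
\end{proof}

\subsection{Upper bound on code length when $s+2<d\le r+2$}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By \eqref{eq:n} we have $n>m(r+1)$, so we may take $\ell=m+1\le(n+r)/(r+1)$.
Let $R_i$ be the support of $\bu_i$, and let $Z_i$ be the set of coordinates
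covered by none of the other $m$ checks. Lemma~\ref{lem:key}, applied to those
$m$ checks, gives $|Z_i|\le d-2$.

Every coordinate lies in at least two of the sets
$R_1,\dots,R_\ell,Z_1,\dots,Z_\ell$. Indeed, it lies in two of the $R_i$, or in
$R_i$ and $Z_i$ for one $i$, or in all the $Z_i$. Hence
\[
2n\le\ell(r+d-1)\le\frac{n+r}{r+1}\,(r+d-1),
\]
which rearranges to $n(r-d+3)\le r(r+d-1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:old}}
Only substitution into Theorem~\ref{thm:main} remains.

Part (a) gives (i). It also gives (ii), in the form $n\le q+k+m-2$. Part (c)
gives (iii), because $r\le r-1+(d-2)r$.

Since $n\le\frac{r+1}{r}k+d$ and $2e\le d$, part (b) gives
\begin{equation}\label{eq:length}
n\le\frac{r+1}{r}\cdot\frac{e}{q-1}\,q^{(h-\delta)/e}+2(r+d).
\end{equation}
Here $e\le(d-1)/4$ and $h\le d-2$. Also $(d-2)r+s=r(d-1-\varepsilon)$, so
$h-\delta\le r(d-1-\delta-\varepsilon)/(r+1)$. This proves (iv) whenever
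$d+r=o(n)$, and in particular when $dr=o(n)$.

In (v), the $O(r)$ row has $s+2<d<r+2$, and (c) gives
$n\le r\bigl(1+\frac{2d-4}{r-d+3}\bigr)\le(d-1)r$. For the other rows, $e=1$ and
\eqref{eq:length} gives $n\le4q^{h-\delta-1}+2(r+7)$. Table II lists this
exponent. These values give the remaining rows of Table I, since
$3\le(4r-2)/(r+1)$ for $r\ge5$. \qed

\begin{center}\small
Table II. The exponent $h-\delta-1$\\ \smallskip
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}\hline
$r$ & $1$ & $2$ & $2$ & $3$ & $3$ & $4$ & $5$ & $\ge6$\\
$s$ & $0$ & $0$ & $1$ & $0$ & $1,2$ & any & any & any\\ \hline\hline
$d=5$ & $0$ & $1$ & $1$ & $1$ & $1$ & $\le2$ & $\le2$ & $\le2$\\ \hline
$d=6$ & $1$ & $1$ & $2$ & $2$ & $2$ & $2$ & $\le3$ & $\le3$\\ \hline
$d=7$ & $0$ & $1$ & $1$ & $1$ & $2$ & $2$ & $2$ & $\le3$\\ \hline
\end{tabular}
\end{center}

\section{Improved upper bounds by puncturing}\label{sec:second}

In \cite{LWXY} the distance is lowered by removing whole recovery sets, and
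disjointness ensures that the result is again locally repairable. Our lemmas
need only $(*)$, so we can simply delete uncovered coordinates.

Let $\mC$ be Singleton-optimal and let $\max\{5,s+2\}\le d'\le d$. Put
\[
n'=n-(d-d'),\qquad
\ell=\left\lfloor\frac{n'}{r+1}\right\rfloor
=m+\left\lfloor\frac{d'-2-s}{r+1}\right\rfloor\ge m .
\]
Any $\ell$ independent local checks leave at least $n-n'$ coordinates uncovered.
Delete $n-n'$ of these. The dimension stays $k$, the distance is at least $d'$,
and the checks survive. So the punctured code $\mC'$ satisfies $(*)$ with
$n',d'$ in place of $n,d$. Note also that $n\le2k+2q$ by
Theorem~\ref{thm:main}(a), so it is enough to bound $k$.

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Take $d'=4\tau+1$ and apply Lemma~\ref{lem:pack} to $\mC'$. As $n'\ge\ell(r+1)$,
we get
\[
k\le\tau+\frac{\tau}{q-1}\,q^{(4\tau-1-(\ell-m))/\tau}.
\]
This proves (a). In (b), take $\tau=1$. Then $\ell=m+1$, so $k=O(q)$.

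For (c), by (b) and Table I we may assume $s=1$ and $d\ge6$. Take $d'=6$. Then
$\ell=m+1$, $n'=3\ell$ and $\dim V/\mC'=3$. By Lemma~\ref{lem:key}, at least
$3\ell-3$ coordinates are covered, so at least $2(3\ell-3)-3\ell=3\ell-6$ are
private. Hence the number $M$ of checks with three private coordinates is at
least $\ell-6$.

For each such check, the vectors of $V$ supported on its three coordinates form
a two-dimensional space $W_i$. Choose $\bw_i\in W_i$ of weight two. Since $\mC'$
has no nonzero word of weight at most five, $W_i$ gives a line in the projective
plane of $V/\mC'$, and $\bw_i$ gives a point on this line and on none of the
other $M-1$ lines.

We finish with the standard second-moment bound for such configurations (compare
\cite{ISW}; for disjoint recovery sets, the bound $O(q^{3/2})$ is due to
\cite{CFXHF}). Let $f(P)$ be the number of our lines through a point $P$. Then
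$\sum f(P)=M(q+1)$ and $\sum f(P)^2=M(M+q)$. The mean $\mu$ of $f$ over the
$q^2+q+1$ points is at least $M/(q+1)$. As $f=1$ at $M$ distinct points,
\[
M(\mu-1)^2\le\sum_P(f(P)-\mu)^2=M(M+q)-\mu M(q+1)\le Mq .
\]
Therefore $M\le(q+1)(1+\sqrt q)$, and $k\le2\ell=O(q^{3/2})$.
\end{proof}

\begin{cor}[{compare \cite[Theorem 1.5]{LWXY}}]\label{cor:second}
Consider a $q$-ary Singleton-optimal $[n,k,d;r]$-locally repairable code with
$k>r$, $d\ge5$ and $(r+1)\mid n$. Then $s\equiv d-2$ and
$d\not\equiv1\pmod{r+1}$, and the following hold.
\begin{itemize}
\item[(i)] $n=O(q)$ if $r=1$, or if $r=2$ and $d\equiv2\pmod3$. Also
$n=O(q^{3/2})$ if $r=2$, and $n=O(q^2)$ if $r=3,4$.
\item[(ii)] $n=O(q^2)$ if $d\equiv1,2,3,4$ or $5\pmod{r+1}$.
\item[(iii)] $n=O(q^{3-1/\tau})$ for fixed $\tau\ge1$, if $d\ge4\tau+1$ and
$d\equiv4\tau-i\pmod{r+1}$ with $i\in\{-1,0,1,2\}$.
\end{itemize}
\end{cor}
\begin{proof}
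By \eqref{eq:n}, $s$ is the least nonnegative residue of $d-2$ modulo $r+1$. It
cannot equal $r$, so $d\not\equiv1$. The first two bounds of (i) are
Theorem~\ref{thm:second}(b) and (c). We have $s\le3$ in the rest of (i) and in
(ii), and $s\le4\tau-1$ in (iii). So Theorem~\ref{thm:second}(a) applies, with
$\tau=1$ in the former cases.
\end{proof}

\begin{rmk}
The entries of \cite[Table IV]{LWXY} not implied by the bounds in (i) describe
no code with $(r+1)\mid n$. They require either $d\equiv1\pmod{r+1}$, or both
$r\mid k$ and $d\equiv3\pmod{r+1}$, and the latter forces $s=0$ and $s=1$ at
once.

The conditions $d\ge5$ and $d\ge4\tau+1$ are not displayed in
\cite[Theorem 1.5]{LWXY}, but they hold in the range treated in Section~4 of
that paper, where the theorem is proved. The first cannot be dropped, since for
$d=3,4$ the length can be unbounded \cite[Theorem 4.1]{GXY}.
\end{rmk}

\end{document}
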